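# A Relativized Third-Level Lower Bound for Deterministic Learning with Subset and Superset Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Köbler and Lindner showed that every polynomial-time evaluatable concept class that can be learned with polynomially many subset and superset queries can be learned in deterministic polynomial time with an oracle in $\Sigma_3^P$. We show that no relativizing proof can lower this oracle to $\Sigma_2^P$. Relative to a suitable set, there is a class that is learnable with four subset queries, but that no deterministic algorithm with a $\Sigma_2^P$ oracle learns in time $2^{o(n)}$. Here hypotheses and outputs are taken from the class itself. In the unrelativized setting, we characterize the oracles that can replace $\Sigma_3^P$ in the theorem of Köbler and Lindner: they are exactly those that solve a family of succinct covering problems. Consequently, lowering the oracle to $\Sigma_2^P$ would improve Yap's collapse to $\Delta_3^P$ and would give fixed-polynomial lower bounds for $\Delta_3^P$ against nondeterministic circuits. Both conclusions fail in our relativized world, whose construction rests on a new switching lemma.

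*Key words:* query learning, subset and superset queries, polynomial-time hierarchy, nondeterministic circuits, relativization

## 1 Introduction

A concept class may be learnable with few queries even though these queries are hard to find. One measure of this difficulty is the oracle that a polynomial-time learner needs. For membership and equivalence queries in Angluin's model (1), oracles in the polynomial-time hierarchy are enough (2; 3). Köbler and Lindner (4) extended this to other query types by means of the general dimension of Balcázar, Castro and Guijarro (5). Their deterministic learner uses a $\Sigma_2^P$ oracle for membership and equivalence queries, and a $\Sigma_3^P$ oracle for subset and superset queries. Their lower bounds rule out NP oracles for two variants of equivalence queries, unless the hierarchy collapses, and do not reach the third level.

We ask whether subset and superset queries really cost an additional level. Throughout, learners are deterministic, and their hypotheses and outputs come from the class being learned.

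Our first result determines which oracles suffice. A *cover problem* concerns an exponentially large matrix whose entries are given by an NP predicate, and whose sound rows are singled out by a coNP predicate. Some sound row consists of ones only. The task is to list sound rows that together have a one in every column. We prove that an oracle turns polynomial query complexity into polynomial-time learnability, for all polynomial-time evaluatable classes, if and only if it solves all cover problems. This holds for subset queries, for superset queries, and for both together. For matrices in P without a soundness condition, such lists are the irrefutable certificates studied by Cai (6) and by Chakaravarthy and Roy (7).

The characterization connects the question to nondeterministic circuits. Yap (8) proved that $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ collapses the hierarchy to $\Sigma_3^P$, and Cai et al. (9) improved the collapse to $\mathrm{S}_2^{\mathrm{NP}}$. Aydınlıoğlu and van Melkebeek (10) reached $\Delta_3^P$ under the assumption that Arthur–Merlin games can be derandomized in $\Sigma_2^P$. We show that if a $\Sigma_2^P$ oracle suffices for subset queries, then the collapse to $\Delta_3^P$ follows, and so do fixed-polynomial lower bounds for $\Delta_3^P$ against nondeterministic circuits. To our knowledge both statements are open. For deterministic circuits, lower bounds were derived from learning algorithms in (11), and (12; 13) contain recent progress on collapses and lower bounds.

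Our main result is that the third level is needed in a relativized world. There, some class is learnable with four subset queries, but is not learnable in time $2^{o(n)}$ with a $\Sigma_2^P$ oracle, even if superset, equivalence and membership queries are also allowed. The upper bound of (4) relativizes, so its level is the best that a relativizing proof can give. The restriction to a relativized world is hard to avoid, since a plausible hardness hypothesis makes a $\Sigma_2^P$ oracle sufficient in the unrelativized one (Proposition 10).

In the same world, exponential time with a $\Sigma_2^P$ oracle has nondeterministic circuits of linear size. The closest earlier results that we know lie one level lower. Wilson (14) gave linear-size circuits to $\mathrm{E}^{\mathrm{NP}}$ relative to an oracle, and Aaronson (15) showed that relativizing methods cannot parallelize the NP queries of the learner in (2). We follow Wilson's plan of fixing all oracle answers and then writing the results into an unused table. To do this for $\Sigma_2^P$ queries, we prove a switching lemma that leaves entire tables unused. It builds on Håstad's block restrictions (16) and Razborov's encoding argument (17), and it treats many formulas at once, as in (18).

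## 2 Preliminaries

We write $\Delta_3^P=\mathrm{P}^{\Sigma_2^P}$ and $\mathrm{E}=\mathrm{DTIME}(2^{O(n)})$. The class $\mathrm{NSIZE}(f)$ contains the languages with nondeterministic circuits of $O(f(n))$ wires. In a relativized world, circuits may have oracle gates. Kannan's theorem (19), applied relative to an NP-complete set, gives $\mathrm{PH}\not\subseteq\mathrm{NSIZE}(n^k)$ for every $k$, and this holds relative to every oracle. The cardinality of a set $V$ is $\|V\|$.

### 2.1 Learning with Queries

We use the model of (4). A *representation* $C$ assigns to each $n$ and each *name* $u$, a string over a fixed alphabet, a *concept* $\kappa_n(u)\subseteq\{0,1\}^n$. We write $C\in\mathrm P$ if $x\in\kappa_n(u)$ is decidable in polynomial time. Names of the same concept are *equivalent*.

A *protocol* specifies the correct answers to each query. Every query has at least one correct answer for every target, and correctness depends only on the target concept. A subset, superset or equivalence query is a name $h$. It asks whether $\kappa_n(h)$ is contained in, contains, or equals the target, respectively. The answer is "Yes" or an arbitrary counterexample. A membership query asks whether a point belongs to the target. The protocols with subset queries, superset queries, and both are denoted by Sub, Sup and Sub $\oplus$ Sup.

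A learner receives $s$ and $n$. For every target with a name of length at most $s$, and for all correct answers, it must output a name of the target. We say that $C$ has *polynomial learning complexity* if some learner asks polynomially many queries of polynomial length, in terms of $s+n$. We use the following special case of Theorems 9 and 14 of (4).

**Theorem 1 (Köbler and Lindner)** *Let $C\in\mathrm P$. Consider a protocol in which the length of an answer is polynomially bounded in $n$ and the length of the query. Suppose that, for each query, "Yes" is correct for at most one concept. Suppose also that correctness of "Yes" is in* coNP *and correctness of all other answers is in* P. *If $C$ has polynomial learning complexity under this protocol, then it is polynomial-time learnable under it with an oracle in $\Sigma_2^P$.*

We also need the easy direction of the characterization in (5).

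**Lemma 2** *Suppose that, on input $s,n$, some learner asks at most $d$ queries, each of length at most $m$. Assign an answer to every query of length at most $m$. Then there are at most $d$ queries whose assigned answers are simultaneously correct for at most one concept with a name of length at most $s$.*

**PROOF.** Give the learner the assigned answers until it halts or no such concept is consistent with them. This takes at most $d$ queries. If the learner halts, every consistent concept is the one that it outputs. □

**Definition 3** *An oracle $A$ is* universal *for a query type if every $C\in\mathrm P$ with polynomial learning complexity for that type is polynomial-time learnable with queries of that type and the oracle $A$.*

## 3 Cover Problems and Concept Classes

**Definition 4** *A* cover problem *associates with each instance $z$ a set of* rows *and a set of* columns, *each consisting of all binary strings of some length polynomial in $|z|$. It is given by a* coNP *predicate "row $r$ is sound for $z$" and an* NP *predicate "row $r$ covers column $c$ for $z$". Every instance must have a* perfect *row, that is, a sound row that covers all columns.*

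*A* cover *for $z$ is a list of sound rows such that each column is covered by one of them. An oracle $A$* solves *the problem if some function in $\mathrm{FP}^A$ maps every instance to a cover.*

We freely encode other objects as rows and columns, letting every string stand for some object. An NP witness that a row is unsound is called a *refutation*. A perfect row can be found by prefix search with a $\Sigma_3^P$ oracle. A cover, however, need not contain a perfect row.

**Example 5** Let $L=\{z\mid \exists y\,\psi(z,y)\}$, where $\psi\in\mathrm{coNP}$ and $y$ has polynomial length. The columns are the strings $y$. The rows are the strings $y$ and one additional row $\bot$. Row $y$ covers everything, and it is sound exactly when $\psi(z,y)$ holds. Row $\bot$ is sound, and it covers $y$ exactly when $\psi(z,y)$ fails.

There is always a perfect row, and a cover contains a row other than $\bot$ if and only if $z\in L$. Hence an oracle that solves all cover problems is $\Sigma_2^P$-hard under Turing reductions. If $\psi\in\mathrm P$, then soundness can be decided, and refutations found, in polynomial time.

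**Example 6** Assume $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, and let the polynomial $p$ bound the size of nondeterministic circuits for unsatisfiability. For an instance of length $k$, the columns are the formulas of length $k$, and the rows are the nondeterministic circuits of size at most $p(k)$ with $k$ inputs. A circuit is sound if it accepts no satisfiable formula. It covers the formulas that it accepts, and also all satisfiable formulas.

The assumption provides a perfect row. The disjunction of the circuits in any cover accepts exactly the unsatisfiable formulas of length $k$. The separate treatment of soundness and completeness of such circuits is also used in (10).

By padding, we may assume that instances, rows, columns, refutations and witnesses for covering all have the same length $k\ge1$. Strings that are not properly padded instances are treated as instances in which every row is perfect. We call this the *normal form*.

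**Lemma 7** *For every cover problem in normal form there is a representation $C\in\mathrm P$ with the following properties.*

*(1) $C$ is learnable with four subset queries, in polynomial time with a $\Sigma_3^P$ oracle.*

*(2) Suppose that a learner with oracle $A$ uses subset, superset, equivalence and membership queries, and learns $C$ for $s=n=4k+3$ within $t\le 2^k-2$ steps. Then, given $t$, a cover for any instance of length $k$ can be computed in time polynomial in $t+k$, using $A$ and a subroutine that finds a refutation of a row whenever one exists.*

*The lemma holds relative to every oracle.*

**PROOF.** For $n=4k+3$, encode the points
$$\alpha(z),\quad\beta(r),\quad\gamma(y),\quad\sigma(\tau),\quad\sigma'(\tau),\quad\mu(r,c,\tau,x)$$
as distinct strings of length $n$, where all arguments range over $\{0,1\}^k$. We call $\tau$ a *tag*. There are four kinds of concepts.

- $G_\alpha$ consists of all $\alpha$-points.
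- $G_\beta$ consists of all $\beta$-points.
- $R_{z,r}$ consists of all $\alpha$-points except $\alpha(z)$, all $\beta$-points except $\beta(r)$, all $\mu$-points with first argument $r$, and all $\gamma(y)$ such that $y$ refutes $r$ for $z$.
- $T_{z,c,\tau}$ consists of all $\alpha$-points except $\alpha(z)$, all $\beta$-points, the point $\sigma(\tau)$, all $\sigma'$-points except $\sigma'(\tau)$, and all $\mu$-points except those $\mu(r,c,\tau,x)$ in which $x$ witnesses that $r$ covers $c$ for $z$.

These concepts have names of length at most $n$. Malformed names denote $G_\alpha$. For other values of $n$, all names denote the empty set. Clearly $C\in\mathrm P$.

For (1), first ask $G_\alpha$. The answer "Yes" identifies the target as $G_\alpha$. Otherwise we receive some $\alpha(z)$, and unless the target is $G_\beta$, its first index is $z$. Next ask $G_\beta$. A counterexample $\beta(r)$ identifies the target as $R_{z,r}$. After "Yes", the target is $G_\beta$ or some $T_{z,c,\tau}$.

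Now find a perfect row $r$ for $z$ and ask $R_{z,r}$. The set $R_{z,r}\setminus T_{z,c,\tau}$ is nonempty and contains only points of the form $\mu(r,c,\tau,x)$. Thus an answer that is not a $\mu$-point identifies $G_\beta$, and a $\mu$-point leaves only $G_\beta$ and one concept $T_{z,c,\tau}$. Asking the latter decides between them.

For (2), fix $z$ and simulate the learner for at most $t$ steps. We answer its queries as follows, recording some rows and *spending* some tags.

- The subset queries $G_\alpha$ and $R_{z',r}$ with $z'\ne z$ receive $\alpha(z)$. The subset query $G_\beta$ receives "Yes".
- The subset query $R_{z,r}$ receives $\gamma(y)$ if $r$ has a refutation $y$. Otherwise it receives "Yes", and $r$ is recorded.
- The subset query $T_{z',c,\tau}$ receives $\sigma(\tau)$, and $\tau$ is spent.
- Every concept omits some point $\sigma'(\tau)$. A superset or equivalence query receives such a point, and $\tau$ is spent.
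- A membership query receives "Yes" for the $\alpha$-points other than $\alpha(z)$ and for all $\beta$-, $\sigma'$- and $\mu$-points, and "No" otherwise. If the point has a tag, that tag is spent.

All recorded rows are sound. Suppose that none of them covers some column $c$. Then all answers are correct for $T_{z,c,\tau}$ whenever $\tau$ is unspent. At least two tags are unspent. So the learner halts within the simulation and outputs a name of two different concepts, which is impossible. Hence the recorded rows form a cover. □

## 4 Polynomial-Time Learning with an Oracle for Cover Problems

Lemma 7 shows that a universal oracle has to find covers. We now show that it needs no other ability.

**Theorem 8** *The following are equivalent for every oracle $A$.*

*(1) $A$ is universal for* Sub.

*(2) $A$ is universal for* Sup.

*(3) $A$ is universal for* Sub $\oplus$ Sup.

*(4) Every $C\in\mathrm P$ that is learnable with four subset queries of polynomial length is polynomial-time learnable with $A$, using subset, superset, equivalence and membership queries.*

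*(5) $A$ solves every cover problem.*

We first draw two consequences.

**Corollary 9** *Suppose that some oracle in $\Sigma_2^P$ is universal for* Sub, Sup *or* Sub $\oplus$ Sup. *Then*

*(1) $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ implies $\mathrm{PH}=\Delta_3^P$, and*

*(2) $\Delta_3^P\not\subseteq\mathrm{NSIZE}(n^k)$ for every $k$.*

**PROOF.** Assume $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. By Theorem 8 and Example 6, nondeterministic circuits for unsatisfiability can be constructed in polynomial time with a $\Sigma_2^P$ oracle. Using Cook's reduction, we can therefore convert any nondeterministic circuit into one for its complement. Nondeterministic circuits are also closed under existential quantification. A constant number of these operations turns any predicate in PH into a nondeterministic circuit, which we evaluate with an NP query. This proves (1).

If $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, then (2) follows from (1) and Kannan's theorem. Otherwise unsatisfiability itself proves (2). □

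On the other hand, an unrelativized proof that $\Sigma_2^P$ is insufficient would refute a hardness hypothesis. This follows from the sampling method of (2; 6).

**Proposition 10** *Suppose that some language in* E *requires circuits of size $2^{\Omega(n)}$ at almost all lengths, even with gates for a $\Sigma_2^P$-complete set. Then this set is universal for* Sub, Sup *and* Sub $\oplus$ Sup.

**PROOF.** Consider a cover problem in normal form. The columns not covered by a given list of rows form a coNP set, which can be sampled almost uniformly with a $\Sigma_2^P$ oracle (20). Draw $4k$ samples, use the oracle to find a sound row that covers all of them, and append it to the list. The probability that this row covers less than half of the remaining columns is at most $2^k(2/3)^{4k}\le 2^{-k}$.

For $k\ge3$, at most $k+1$ such rounds therefore produce a cover with probability at least $1/2$. The result can be checked with the oracle. Under the hypothesis, there is a polynomial-time generator with logarithmic seed length that fools this computation (21). Trying all seeds solves the cover problem, and Theorem 8 applies. □

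We turn to the proof of Theorem 8. Complementing all concepts interchanges subset and superset queries, so (1) and (2) are equivalent. Each of (1) and (3) implies (4).

Assume (4), and apply Lemma 7 to Example 5 with $L=\mathrm{SAT}$ and $\psi\in\mathrm P$. The finitely many lengths at which the learner's time bound exceeds $2^k-2$ are handled by a table. Refutations are easy to find for this problem, so $\mathrm{NP}\subseteq\mathrm P^A$. Hence $A$ can find refutations for every cover problem, and another application of Lemma 7 gives (5).

For the rest of the section, assume (5). By Example 5, $\Sigma_2^P\subseteq\mathrm P^A$. Let $C\in\mathrm P$ be learnable under one of the three protocols with $d=d(s,n)\ge1$ queries of length at most $m=m(s,n)$, where $d$ and $m$ are polynomials. We apply Theorem 1 to an auxiliary protocol, and use covers to produce its answers.

### 4.1 An Auxiliary Protocol

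A *literal* is a pair $(x,b)\in\{0,1\}^n\times\{0,1\}$. A concept *satisfies* it if its characteristic function has value $b$ at $x$, and *violates* it otherwise. A subset query $h$ *asserts* the literals $(x,1)$ with $x\in\kappa_n(h)$. A superset query $h$ asserts the literals $(x,0)$ with $x\notin\kappa_n(h)$. In both cases, the answer is an asserted literal that the target violates, or "Yes" if there is none.

An *auxiliary query* is a pair $\langle 0^s,S\rangle$, where $S$ is a nonempty list of names. Malformed queries stand for a fixed auxiliary query. Put $\delta=1/(24d)$. Call a literal *rare* if less than a $\delta$-fraction of $S$ satisfies it, and *common* otherwise. The correct answers are the following.

(a) A common literal that the target violates.

(b) A nonempty list of rare literals with positive integer weights, such that the literals satisfied by the target carry at least a $1/(8d)$-fraction of the weight.

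(c) "Yes", if the target satisfies all common literals.

The length of an answer of type (b) is limited by a polynomial in $n$ and the query length, which we fix in Section 4.2.

Every target has an answer of type (a) or (c). For each $x$, at least one of $(x,0)$ and $(x,1)$ is common, so "Yes" is correct for at most one concept. The protocol thus has the form required in Theorem 1.

**Lemma 11** *$C$ has polynomial learning complexity under the auxiliary protocol.*

**PROOF.** Let $\mathcal V$ be the set of concepts that have names of length at most $s$ and are consistent with the answers so far. By Hoeffding's inequality and a union bound, there is a list $S$ of $O((n+1)/\delta^2)$ such names for which the frequencies of every literal in $S$ and in $\mathcal V$ differ by at most $\delta/2$. Ask $\langle0^s,S\rangle$.

An answer of type (a) removes at least a $\delta/2$-fraction of $\mathcal V$. A rare literal is satisfied by at most a fraction $3\delta/2=1/(16d)$ of $\mathcal V$. By Markov's inequality, an answer of type (b) therefore removes at least half of $\mathcal V$. An answer of type (c) determines the target. Initially $\|\mathcal V\|\le2^{O(s+1)}$, so $O(d(s+1))$ queries suffice. □

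### 4.2 Answering Auxiliary Queries

**Lemma 12** *Given an auxiliary query, a polynomial-time algorithm with oracle $A$ and access to the original protocol can do one of the following: output a name of the target, or output an answer and a name $w$ such that the answer is correct unless $w$ names the target.*

**PROOF.** Apart from queries and members of $S$, all names in this proof have length at most $s$. Call an original query of length at most $m$ *safe* if it asserts only common literals. This is a coNP property.

We define a cover problem with instances $z=\langle0^s,0^n,S,0^j\rangle$, where the last component is padding. A row consists of at most $d$ original queries of length at most $m$ and at most $d$ listed literals. It is sound if its queries are safe and its listed literals are rare. It *catches* a name $u$ if $u$ violates a literal asserted by one of its queries, or satisfies one of its listed literals. Catching is an NP property.

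A column consists of $N=|z|$ triples $(u,u',x)$. A row covers the column if, for each triple in which $\kappa_n(u)$ and $\kappa_n(u')$ differ at $x$, it catches $u$ or $u'$.

To see that a perfect row exists, assign "Yes" to every safe query, and assign to every other query a rare literal that it asserts. Lemma 2 gives at most $d$ queries. Form a row from the safe ones and from the literals assigned to the others. An uncaught name is consistent with all these answers, so all uncaught names are equivalent. The row is therefore perfect.

Use $A$ to compute a cover. Its number $K$ of rows is polynomial in $N$, so a sufficiently large constant $j$ ensures $K\le2^N$. Ask all queries that occur in the cover. They are safe, so any counterexample is a correct answer of type (a), and we return it with an arbitrary $w$.

Suppose that all replies are "Yes". Let $V$ be the set of names consistent with these replies. Membership in $V$ is in coNP. If all names in $V$ are equivalent, find one and output it. A $\Sigma_2^P$ oracle suffices for both the test and the search.

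Otherwise, let $\Lambda$ be the set of literals listed in the cover. Say that a literal *hits* a pair of names if at least one of the two satisfies it.

*Claim. For every distribution on pairs of inequivalent names in $V$, some literal in $\Lambda$ hits a random pair with probability at least $1/(2d)$.*

Draw $N$ pairs independently, and attach to each a point where its two concepts differ. The resulting column is covered by one of the $K$ rows. If $p_i$ is the probability that row $i$ catches a member of one random pair, then $\sum_i p_i^N\ge1$. So some $p_i\ge K^{-1/N}\ge1/2$. A name in $V$ can be caught only through one of the at most $d$ listed literals of the row. This proves the claim, and shows that $\Lambda$ is nonempty.

We now use the familiar doubling method (see (22)). Give each literal in $\Lambda$ weight 1. While there is an inequivalent pair in $V$ that is hit by less than a $1/(4d)$-fraction of the weight, find such a pair with the $\Sigma_2^P$ oracle and double the weights of the literals that hit it.

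After $T$ iterations the total weight is at most $\|\Lambda\|e^{T/(4d)}$. By the claim, applied to the uniform distribution on the $T$ chosen pairs, some literal has weight at least $2^{T/(2d)}$. Hence $T\le11d\ln\|\Lambda\|$.

When the loop ends, each inequivalent pair in $V$ has a member that satisfies at least a $1/(8d)$-fraction of the weight. So the names in $V$ that satisfy a smaller fraction are all equivalent. Find one of them with the oracle and call it $w$, choosing $w$ arbitrarily if there is none. The target has a name in $V$. Thus the weighted list $\Lambda$ is a correct answer of type (b) unless $w$ names the target.

With weights written in binary, this answer has length polynomial in $n$ and the length of the auxiliary query. We take this polynomial as the length limit in Section 4.1. This is not circular, because the cover problem does not depend on that limit. □

### 4.3 The Algorithm

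By Lemma 11 and Theorem 1, there is a polynomial-time learner for the auxiliary protocol with oracle $A$. Run it for at most its time bound, and answer its queries by Lemma 12. If the procedure of that lemma finds the target, we are done. Otherwise collect in a list $W$ all names $w$ that it returns, together with the output of the learner, if there is one.

If none of the returned names $w$ denotes the target, then all answers were correct, and the learner's output denotes the target. So $W$ contains a name of the target in either case.

If subset queries are available, ask every member of $W$. Among those answered "Yes", use an NP oracle to find one whose concept contains all the others. It exists and denotes the target. With superset queries, reverse the inclusions. This proves (1), (2) and (3), and completes the proof of Theorem 8. □

## 5 Non-learnability with an Oracle in $\Sigma_2^P$

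**Theorem 13** *There is a set $X$ relative to which the following hold.*

*(1) Some representation $C\in\mathrm P$ is learnable with four subset queries, in polynomial time with a $\Sigma_3^P$ oracle. However, no deterministic learner with an oracle in $\Sigma_2^P$ learns $C$ for $s=n$ in time $2^{o(n)}$, even with subset, superset, equivalence and membership queries.*

*(2) $\mathrm E^{\Sigma_2^P}\subseteq\mathrm{NSIZE}(n)$.*

By part (1) and complementation, no oracle in $\Sigma_2^P$ is universal for Sub, Sup or Sub $\oplus$ Sup relative to $X$. By part (2) and Kannan's theorem, $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ and $\mathrm{PH}\ne\Delta_3^P$ relative to $X$. Both conclusions of Corollary 9 therefore fail in this world.

A $\Sigma_2^P$ query is a disjunction of CNF formulas of small width in the bits of $X$. We first show how to make such formulas true while fixing only a few rows of the oracle and placing only a few ones in them.

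### 5.1 A Switching Lemma

Let boolean variables be partitioned into finite sets, called *rows*, and let each row $g$ have a parameter $p_g\in(0,1)$. We make the following random choices independently.

- Row $g$ is *open* with probability $p_g$, and *closed* otherwise.
- Each variable of $g$ is *marked* with probability $p_g$.
- Each variable of $g$ is *flagged* with probability $p_g$.

A variable is *usable* if it is both marked and flagged. Let $\rho$ denote the choice of open rows and marks, without the flags.

An assignment is *legal* if its ones in closed rows are exactly the marked variables, and all its ones in open rows are usable. A *commitment* is a pair $(U,E)$, where $U$ is a set of open rows and $E$ is a set of usable variables in these rows. An assignment *obeys* the commitment if its ones in the rows of $U$ are exactly $E$.

Define the partial assignment $\pi(\rho,U,E)$ as follows. In the rows of $U$, it is the indicator of $E$. Outside $U$, unmarked variables are 0, marked variables in closed rows are 1, and marked variables in open rows are unset. Every legal assignment that obeys $(U,E)$ extends $\pi(\rho,U,E)$. Note that $\pi$ does not depend on the flags.

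In a CNF, the clauses and the positions within each clause are ordered, and no variable occurs twice in a clause. Let $F$ be a CNF, and let $\xi$ be a legal assignment that satisfies $F$ and obeys the current commitment. The procedure $\mathrm{Force}(F,\xi)$ runs until $\pi(\rho,U,E)$ satisfies every clause of $F$. In each step, it takes the first clause $D$ that is not satisfied and acts as follows.

*Row step.* If $D$ has unset variables, add all rows containing them to $U$.

*Bit step.* Otherwise, add to $E$ a variable $v\notin E$ of $D$ that lies in a row of $U$ and has $\xi(v)=1$.

The variable required in a bit step exists. Indeed, $\xi$ satisfies $D$ and $\pi$ falsifies it, so they differ on some variable of $D$. They agree on all set variables outside $U$, and $\xi$ is 1 on $E$ throughout the call. The variable is usable because $\xi$ is legal. It does not lie in a row committed before the call, since all ones of $\xi$ in such rows are already in $E$.

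Each step enlarges $U$ or $E$, so the call terminates. It preserves the earlier commitment and involves only rows and variables that occur in $F$. Afterwards, every legal assignment that obeys the new commitment satisfies $F$.

A *session* is any sequence of such calls that starts with the empty commitment. The formulas and assignments may depend on all the random choices.

**Lemma 14** *Let $\mathcal F$ be a finite nonempty set of CNFs of width at most $w$, and suppose that $p_g\le1/(10w)$ for all rows $g$. With probability at least $1-\|\mathcal F\|^Q2^{-t}$, every session of at most $Q$ calls with formulas from $\mathcal F$ has fewer than $t$ steps in total.*

**PROOF.** Only finitely many rows occur in $\mathcal F$, and we ignore the others. The *script* of a session with at least $t$ steps records, for each of its first $t$ steps, the current formula, the type of the step, and the following data.

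- For a bit step, it records the position in $D$ of the added variable.
- For a row step, it records two sets $I,J\subseteq\{1,\dots,w\}$. The nonempty set $I$ contains, for each added row, the first position in $D$ of an unset variable of that row. The set $J$ contains the positions of the unset variables that occur positively in $D$.

Fix a script. Let $a$ be the sum of $\|I\|+\|J\|$ over its row steps, and let $b$ be its number of bit steps. Put $\eta=1/(9w)$, so that $p_g/(1-p_g)\le\eta$ for all $g$. We show that the script occurs with probability at most $\eta^{a+b}$.

Say that $\rho$ *fits* if the script occurs for $\rho$ and some choice of flags. The script and a fitting $\rho$ determine all $t$ steps. Obtain $\rho'$ from $\rho$ by closing the rows added in these steps and unmarking the variables specified by the sets $J$. Each row is added only once, so exactly $a$ choices are changed. Hence
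$$\Pr[\rho]\le\eta^a\Pr[\rho'].$$

We claim that $\rho'$ and the script determine $\rho$. Suppose that we have recovered the pair $(U,E)$ before some step, and let $D$ be the clause of that step. The assignment $\pi(\rho',U,E)$ extends $\pi(\rho,U,E)$, so it satisfies all clauses before $D$.

It also falsifies $D$. For a bit step this is immediate. For a row step, the previously unset variables of $D$ lie in rows that are closed in $\rho'$, and the marks of these rows were changed only on account of this step. Those variables that occur positively are now unmarked and have value 0. Those that occur negatively are still marked and have value 1.

Thus $D$ is the first clause not satisfied by $\pi(\rho',U,E)$. Once $D$ is known, the script gives the next pair $(U,E)$ and the changes made for this step. The claim follows by induction.

The map $\rho\mapsto\rho'$ is therefore injective on the fitting choices, and $\Pr[\rho\text{ fits}]\le\eta^a$. For a fitting $\rho$, the script can occur only if the $b$ distinct variables added in bit steps are all flagged. The flags are independent of $\rho$, so this has probability at most $\eta^b$.

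Summing these weights over the possible types and data of one step gives at most
$$w\eta+\bigl((1+\eta)^w-1\bigr)(1+\eta)^w\le\tfrac19+(e^{1/9}-1)e^{1/9}<\tfrac14 .$$
There are at most $2^t\|\mathcal F\|^Q$ ways to divide $t$ steps among at most $Q$ calls and to choose their formulas. The probability that some script occurs is therefore at most $2^t\|\mathcal F\|^Q4^{-t}$. □

### 5.2 The Construction

The *levels* are the powers of two $n\ge n_0$, for a sufficiently large constant $n_0$. The variables of level $n$ are the concatenations $rcby$ with
$$|r|=12n,\qquad |c|=9n,\qquad |b|=1,\qquad |y|=5n.$$
A variable has value 1 if it belongs to $X$. Strings that are not variables do not belong to $X$. The variables of level $n$ with prefix $r$ form *row $r$*, and those with prefix $rcb$ form the *block* $(r,c,b)$. A block is *occupied* if it contains a member of $X$. We make the random choices of Section 5.1 with $p_g=2^{-2n}$ for all rows of level $n$.

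Let $B^X$ be the set of all $\langle M,x,0^m\rangle$ such that, for some $y\in\{0,1\}^m$ and all $y'\in\{0,1\}^m$, the machine $M^X$ accepts $(x,y,y')$ within $m$ steps. This set is complete for $\Sigma_2^P$ relative to $X$. For fixed $y$, the condition is a CNF with one clause for each $y'$ and each sequence of oracle answers that does not lead to acceptance. So a query to $B^X$ of length at most $2^n$ is a disjunction of CNFs of width at most $2^n$, whose variables have length at most $2^n$. All these queries together involve $2^{O(2^n)}$ CNFs.

Let $M_1,M_2,\dots$ enumerate the deterministic oracle machines with output. An $n$-bit string $1^e0z10^j$ denotes the computation of $M_e$ on $z$ with oracle $B^X$, cut off after $2^n$ steps. Its *value* is 1 if this computation halts with output 1, and 0 otherwise. Strings of any other form have value 0.

We treat the levels in increasing order. When stage $n$ begins, all lower levels are fixed, and some rows of the remaining levels are committed. The stage has three parts.

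*Fixing the answers.* Simulate all computations denoted by $n$-bit strings. Together they make at most $2^{2n}$ queries. For each query, check whether it is true under some legal assignment $\xi$ that agrees with the lower levels and obeys all commitments made so far. If not, answer "No". If so, choose a CNF of the query that $\xi$ satisfies. Substitute into it the values of the lower levels and of the rows committed in earlier stages. Apply Force to the resulting CNF and $\xi$, and answer "Yes".

The calls of stage $n$ form one session on the rows of levels at least $n$. Rows committed in earlier stages do not occur in its formulas, so the commitments of different stages involve disjoint sets of rows.

*Choosing a row.* Choose an open, uncommitted row $r_n$ of level $n$ that is not a substring of any output of the simulated computations.

*Filling the level.* Committed rows of level $n$ receive their committed values. In row $r_n$, the ones are the usable variables of those blocks $(r_n,c,b)$ for which $b$ is the value of the first $n$ bits of $c$. In every other open row, the ones are all the usable variables. In every closed row, the ones are the marked variables.

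Provided that all the rows $r_n$ exist, the resulting set $X$ is legal and obeys every commitment. Hence all simulated answers are the true answers of $B^X$.

### 5.3 Analysis of the Construction

**Lemma 15** *With positive probability, the following hold for every level $n$. Each block of level $n$ contains a usable variable, stage $n$ commits at most $2^{9n}$ rows with at most $2^{8n}$ ones in total, and the row $r_n$ exists.*

**PROOF.** A block of level $n$ has no usable variable with probability $(1-2^{-4n})^{2^{5n}}\le e^{-2^n}$, and there are $2^{21n+1}$ such blocks. The expected number of open rows of level $n$ is $2^{10n}$. By Chernoff's bound, fewer than $2^{10n-1}$ are open with probability at most $\exp(-2^{10n-3})$.

The formulas of stage $n$ depend on the earlier stages, and through them on the random choices at higher levels. We remove this dependence by considering all possible histories. A *history* for level $n$ specifies, for each level $m<n$:

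- at most $2^{9m}$ committed rows and at most $2^{8m}$ ones in them, all given by strings of length at most $2^m$;
- a row $r_m$ and a table of $2^m$ values.

Since $m\le n/2$, there are $2^{O(2^{5n})}$ histories.

Condition on the random choices below level $n$. Each history then determines values for all lower levels, by the filling rule, and for the rows that it commits. Let $\mathcal F_n$ consist of all formulas obtained by substituting these values, for any history, into any CNF of a query of length at most $2^n$. This family does not depend on the random choices at levels $n$ and above, and $\|\mathcal F_n\|\le2^{O(2^{5n})}$.

Apply Lemma 14 with $w=2^n$, $Q=2^{2n}$ and $t=2^{8n}$. Its hypothesis holds because $2^{-2n}\le1/(10w)$. Its conclusion fails with probability at most
$$2^{O(2^{7n})-2^{8n}}.$$

For large $n_0$, all these failure probabilities, summed over all levels, add up to less than 1. Fix an outcome in which none of the failures occurs, and argue by induction on the level. The stages before $n$ produce a history, so stage $n$ uses only formulas from $\mathcal F_n$. Its session therefore has fewer than $2^{8n}$ steps. Each step commits at most $2^n$ rows or a single one.

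Finally, at most $2^{9n+1}$ rows are committed by the end of stage $n$, and at most $2^{2n}$ rows of level $n$ occur in its outputs. Together these are fewer than $2^{10n-1}$, so $r_n$ exists. □

**PROOF of Theorem 13.** Let $X$ be constructed from an outcome as in Lemma 15.

For (2), let $L$ belong to $\mathrm E^{\Sigma_2^P}$ relative to $X$. For some $e$ and some constant $a$, the machine $M_e$ with oracle $B^X$ decides $L$ within $2^{a|z|}$ steps on all sufficiently long inputs $z$. Let $n$ be the least level that is at least $\max(a|z|,\,e+|z|+2)$. Then $n=O(|z|)$. Let $c(z)$ be $1^e0z1$, padded with zeros to length $9n$. By the construction,
$$z\in L\iff(\exists y\in\{0,1\}^{5n})\,[\,r_n\,c(z)\,1\,y\in X\,].$$
With $r_n$ hardwired, this is a nondeterministic oracle circuit of linear size.

For (1), define the following cover problem relative to $X$. For an instance $z$, let $n$ be the least level that is at least $2|z|$. The rows are the strings of length $12n$, and the columns are the strings of length $9n$. A row $r$ is sound if there is no $c$ for which both $(r,c,0)$ and $(r,c,1)$ are occupied. It covers $c$ if at least one of these two blocks is occupied. These predicates are in coNP and NP relative to $X$, respectively, and the row $r_n$ is perfect.

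We claim that no machine $M_e$ with oracle $B^X$ outputs a cover for $z$ within $2^{|z|}$ steps, once $|z|\ge e+2$. Such a computation is simulated in stage $n$, so its output does not contain $r_n$. Every other uncommitted row has all its blocks occupied and is unsound. The sound rows in the output are therefore all committed. Together they contain at most $2^{8n+1}$ ones, so they cover fewer than $2^{9n}$ columns. This proves the claim.

Put the problem into normal form with $k=O(|z|)$, and let $C$ be the representation from Lemma 7. Part (1) of that lemma gives the learner with four subset queries. Suppose that some learner with a $\Sigma_2^P$ oracle relative to $X$ learns $C$ for $s=n=4k+3$ in time $2^{o(k)}$. Apply part (2) of the lemma with $t=2^{\lceil\varepsilon k\rceil}$, for a small rational $\varepsilon>0$. The learner's oracle and the search for refutations both reduce to $B^X$ in polynomial time. We thus compute covers for all sufficiently long instances in time $2^{O(\varepsilon k)}$ with oracle $B^X$, where the implied constant does not depend on $\varepsilon$. For small enough $\varepsilon$ this time is below $2^{|z|}$, which contradicts the claim. □
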